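# Separating and Measuring Co-occurring Bias Mechanisms in Observational Studies

Claude

*Autonomous unpublished manuscript*

## Abstract

When an observational study disagrees with a randomized trial, the cause may be hidden confounding, selection into the cohort, a difference between the two populations, or several of these at once. Demirel, Hussain, De Bartolomeis and Sontag showed that three covariance signals reveal the cause when only one is active, the unmeasured covariate is binary, and the mechanisms are drawn from a particular one-parameter family. We remove all three restrictions. We construct signals that identify every combination of transportability, confounding and selection bias, for an unmeasured covariate with any distribution and for mechanisms drawn from arbitrary unknown laws. We also identify the size of each bias: the mean squared discrepancy splits exactly into three parts, each a function of the observed distribution. The result extends to outcome-dependent selection, which gives sixteen distinguishable cases. We give finite-sample error bounds and show that identification fails if any one of four structural conditions is dropped.

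## 1 Introduction

Comparing an observational study (OS) with a randomized controlled trial (RCT) can show that the OS is biased. What to do next depends on the reason. Confounding calls for a larger adjustment set, selection for a different cohort definition, and poor transportability for measuring more effect modifiers. If several reasons apply, the analyst also needs to know which matters most.

Demirel et al. [1] proposed to infer the reason from how the bias varies across patient profiles. Their main theorem (Theorem 4.4 in the conference version) separates transportability bias, confounding and type 1 selection bias by the signs of three covariances. It makes the following assumptions.

- Only one mechanism is active.
- The unmeasured covariate $U$ is binary, and it is a fair coin in the confounding and selection cases.
- All conditional probabilities are drawn from $\mathcal F(p)=\mathrm{Uniform}([0.1,p]\cup[1-p,0.9])$.

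Mixtures of mechanisms and continuous $U$ are studied there only empirically. Related work detects confounding, or tells it apart from selection, through dependence between mechanisms across environments [2–4]. It does not apportion an RCT–OS discrepancy among its causes (see Appendix B).

We keep the framework of [1] and change the signals. Some change is needed, since outside $\mathcal F(p)$ the original signals can report pure confounding as transportability bias (Section 5). Our starting point is that the generative model of [1] has two properties that do not depend on $\mathcal F(p)$.

First, the three components of the bias are orthogonal among the treated patients of the cohort. Second, selection bias vanishes where the selection probability is largest, and confounding vanishes too where the treatment probability is also largest. The second property is a form of identification at infinity [5, 6], although here the largest probabilities are unknown and may be far below one.

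**Contributions** We split the bias into one component per mechanism (Section 3) and extend the generative model to arbitrary laws and arbitrary $U$ (Section 4.1). We then prove the two properties above (Section 4.2). The main theorem identifies all eight combinations of the three mechanisms and the mean square of each component (Section 4.3). We add type 2 selection bias (Section 4.4) and construct estimators with finite-sample guarantees (Section 4.5). Finally, we show that the structural conditions cannot be dropped, and that no finite table of covariances of the kind used in [1] works on the whole model class (Section 5).

## 2 Notation and Background

We use the notation of [1]. The measured covariates are $X$. The unmeasured covariates $U$ take values in any standard Borel space. The treatment $A$ and the selection indicator $S$ are binary, and the outcome is $Y=Y^A\in[0,1]$. The RCT population is $R=1$ and the OS population is $R=0$. We observe $X$ for everyone, and $(A,Y)$ when $S=1$.

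For a profile $X$, define the following functions of $u$:
$$\sigma(u)=P(S=1\mid X,U=u,R=0),\qquad \pi(u)=P(A=1\mid X,U=u,R=0),$$
$$m_a(u)=\mathbb E[Y^a\mid X,U=u].$$

**Assumption 1 (Causal setting of [1]).** The RCT identifies $g_a(X)=\mathbb E[Y^a\mid X,R=1]$ for all profiles in the OS. In addition:

- *Exogeneity:* $X\perp U\mid R$.
- *Weak transportability:* $Y^a\perp R\mid X,U$.
- *Weak ignorability:* $Y^a$, $S$ and $A$ are mutually independent given $X,U,R=0$.
- *Positivity:* $\sigma>0$ and $0<\pi<1$.

Let $w_r$ be the law of $U$ given $R=r$, and write $\langle h\rangle=\int h\,dw_0$. The observable functions of $X$ are
$$\eta_S=P(S=1\mid X,R=0)=\langle\sigma\rangle,\qquad \eta_A=P(A=1\mid X,S=1,R=0)=\frac{\langle\sigma\pi\rangle}{\langle\sigma\rangle},$$
$$f_a=\mathbb E[Y\mid X,S=1,A=a,R=0],\qquad g_a=\int m_a\,dw_1 .$$
As in [1], we focus on the treated arm and drop the subscript $1$ from $m_1,f_1,g_1$. Thus $f=\langle\sigma\pi m\rangle/\langle\sigma\pi\rangle$, and the bias function is $b=g-f$.

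From now on, $\mathbb E$ averages over $X$ in the OS population, so $\sigma,\pi,m_a$ are random functions. We write $Q$ for the law of $X$ among the treated patients of the OS cohort. Its density with respect to the OS population is proportional to $\eta_S\eta_A=\langle\sigma\pi\rangle$.

## 3 Bias Mechanisms and Their Components

We follow the taxonomy of [1], but allow the mechanisms to occur together.

**Transportability bias** is present if $w_0\ne w_1$.

**Confounding bias** is present if, with positive probability, $\pi$ is not $w_0$-almost everywhere constant in $u$.

**Selection bias type 1** is present if, with positive probability, $\sigma$ is not $w_0$-almost everywhere constant in $u$.

**Selection bias type 2** arises when the outcome itself affects selection. We treat it in Section 4.4.

Under Assumption 1 the bias telescopes as
$$b=\underbrace{g-\langle m\rangle}_{b_R}+\underbrace{\langle m\rangle-\frac{\langle\pi m\rangle}{\langle\pi\rangle}}_{b_A}+\underbrace{\frac{\langle\pi m\rangle}{\langle\pi\rangle}-f}_{b_S}.\tag{1}$$
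The term $b_R$ compares the mean potential outcomes of the two populations. The term $b_A$ is the confounding bias that would remain if everyone were selected, and $b_S$ is the further bias caused by selection. None of them is directly observable. We measure their sizes by
$$M_T=\mathbb E_Q[b_T^2],\qquad T\in\{R,A,S\}.$$

## 4 Separating Bias Mechanisms via the Highest Propensities

### 4.1 A Generative Model with Arbitrary Laws

As in the proofs of [1], we take the law of $(\sigma,\pi,m_0,m_1)$ across profiles to be the law from which these functions are drawn. This corresponds to the limit of many profiles.

> **Algorithm 1: Generating the mechanisms of one profile.** Do the following independently for each of $\sigma,\pi,m_0,m_1$. Each may have its own inputs.
>
> *Input:* countably many functions $\varphi_j\ge0$ with $\sum_j\varphi_j(u)=1$, and any law for a random distribution $G$ on $(0,1)$.
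>
> 1. Draw $G$.
> 2. Draw $\xi_j$ independently from $G$.
> 3. Return the function $u\mapsto\sum_j\varphi_j(u)\xi_j$.

For discrete $U$, the natural choice is $\varphi_j(u)=\mathbf 1\{u=j\}$. The model of [1] is the case of binary $U$ in which either $G=\mathcal F(p)$, so that $U$ has an effect, or $G$ is a point mass at a draw from $\mathcal F(p)$, so that it has none. The continuous model simulated in [1] uses $\varphi_0=1-u$ and $\varphi_1=u$.

Algorithm 1 also allows rare treatments, rare outcomes, and effects of $U$ that are weak or confined to some profiles. Our proofs use only the following properties.

**Assumption 2.**

1. *Independence:* $\sigma$, $\pi$ and $(m_0,m_1)$ are independent.
2. *Balance:* $\mathbb E\sigma(u)=\mu_S$ and $\mathbb E\pi(u)=\mu_A$ do not depend on $u$.
3. *Common ceiling:* let $\bar\sigma=\operatorname{ess\,sup}\langle\sigma\rangle$ and $\bar\pi=\operatorname{ess\,sup}\langle\pi\rangle$. Almost surely, $\sigma\le\bar\sigma$ and $\pi\le\bar\pi$ hold $w_0$-almost everywhere.
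4. *Relevance:* $\mathbb E(\int m\,d\nu)^2>0$ for every nonzero finite signed measure $\nu$ of total mass zero.

Relevance expresses the edge $U\to Y$. It is used only to ensure that a mechanism that is present causes some bias.

**Lemma 1.** *Algorithm 1 always satisfies independence, balance and the common ceiling. It satisfies relevance if, for $m$, the distribution $G$ is not almost surely a point mass and no nonzero finite signed measure annihilates every $\varphi_j$.*

The last condition holds for the indicators of a discrete $U$. By the Weierstrass theorem it also holds, for example, for $\varphi_j(u)=(1-u/2)(u/2)^j$, $j\ge0$, on $[0,1]$. In particular, every study covered by the main theorem of [1] satisfies Assumption 2.

### 4.2 The Bias Components Are Orthogonal and Vanish in Turn

In the next two lemmas, Assumption 1 and parts 1–3 of Assumption 2 are in force.

**Lemma 2 (Orthogonality).** $\mathbb E_Q[b^2]=M_R+M_A+M_S$.

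The choice of $Q$ matters here, because its density cancels the denominators in (1).

For a bounded weight $W\ge0$ with $\mathbb E_Q[W]>0$, define the weighted mean squared bias
$$D(W)=\frac{\mathbb E_Q[Wb^2]}{\mathbb E_Q[W]}.$$

**Lemma 3 (Bias near the ceiling).** *Let $\delta\in(0,1]$.*

*(a) If $W$ is a function of $\sigma$ that vanishes unless $\eta_S\ge(1-\delta)\bar\sigma$, then $|D(W)-M_R-M_A|\le4\delta$.*

*(b) If $W$ is a function of $(\sigma,\pi)$ that vanishes unless $\eta_S\eta_A\ge(1-\delta)\bar\sigma\bar\pi$, then $|D(W)-M_R|\le2\delta$.*

*(c) The event $\{\eta_S>(1-\delta)\bar\sigma,\ \eta_A>(1-\delta)\bar\pi\}$ has positive probability. In particular, $\operatorname{ess\,sup}\eta_S\eta_A=\bar\sigma\bar\pi$.*

The reason for (a) is that $\eta_S$ is an average of $\sigma(u)$. It can approach its ceiling only if $\sigma(u)$ does so for nearly all $u$, and selection is then nearly blind to $U$. By independence, restricting to these profiles leaves the other mechanisms unchanged.

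### 4.3 Signals for Every Combination of Mechanisms

For $t\in[0,1]$, let
$$H_t=(\eta_S-t)_+,\qquad J_t=(\eta_A-t)_+,\qquad K_t=(\eta_S\eta_A-t)_+ .$$

**Definition 1 (Signals).** Set
$$D_0=\mathbb E_Q[b^2],\qquad D_1=\lim_{t\uparrow\operatorname{ess\,sup}\eta_S}D(H_t),\qquad D_2=\lim_{t\uparrow\operatorname{ess\,sup}\eta_S\eta_A}D(K_t),$$
and
$$
\begin{aligned}
\rho_S&=\sup_t\big\{\mathbb E_Q[b^2]\,\mathbb E_Q[H_t]-\mathbb E_Q[H_tb^2]\big\},\\
\rho_A&=\sup_{t,t'}\big\{\mathbb E_Q[H_tb^2]\,\mathbb E_Q[H_tJ_{t'}]-\mathbb E_Q[H_t]\,\mathbb E_Q[H_tJ_{t'}b^2]\big\},\\
\rho_R&=D_2 .
\end{aligned}
$$

The expression in $\rho_S$ is $-\operatorname{Cov}_Q(b^2,H_t)$. The expression in $\rho_A$ is a multiple of $-\operatorname{Cov}(b^2,J_{t'})$ after reweighting $Q$ by $H_t$. Computing the signals requires no knowledge of $U$, of $w_0,w_1$, or of the inputs to Algorithm 1.

**Theorem 1.** *Suppose that Assumption 1 and parts 1–3 of Assumption 2 hold.*

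*(a) Sizes. The limits $D_1$ and $D_2$ exist, and*
$$M_R=D_2,\qquad M_A=D_1-D_2,\qquad M_S=D_0-D_1 .$$

*(b) Signals. The signal of an absent mechanism is zero. Moreover, for $\delta\in(0,1)$, $H=H_{(1-\delta)\bar\sigma}$ and $J=J_{(1-\delta)\bar\pi}$,*
$$\rho_S\ge\mathbb E_Q[H]\,(M_S-4\delta),\qquad \rho_A\ge\mathbb E_Q[H]\,\mathbb E_Q[HJ]\,(M_A-8\delta),$$
*and the expectations on the right are positive.*

*(c) Identification. If relevance also holds, each signal is positive exactly when its mechanism is present, whichever other mechanisms are present. The eight cases are therefore characterized by Table 1.*

**Table 1: Signals under all combinations of mechanisms.**

| Mechanisms present | $\rho_R$ | $\rho_A$ | $\rho_S$ |
|---|---|---|---|
| None | $=0$ | $=0$ | $=0$ |
| Transportability | $>0$ | $=0$ | $=0$ |
| Confounding | $=0$ | $>0$ | $=0$ |
| Selection type 1 | $=0$ | $=0$ | $>0$ |
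| Transportability and confounding | $>0$ | $>0$ | $=0$ |
| Transportability and selection type 1 | $>0$ | $=0$ | $>0$ |
| Confounding and selection type 1 | $=0$ | $>0$ | $>0$ |
| All three | $>0$ | $>0$ | $>0$ |

In the transportability case, [1] draws $w_0,w_1$ at random, and Theorem 1 applies to each draw. The experiments in [1] redraw them for every profile. The transportability row holds in that version too, because $b$ is then independent of $(\eta_S,\eta_A)$, so that $D(W)=\mathbb E[b^2]>0$ for all our weights.

The limit that defines $\rho_R$ can usually be replaced by one ordinary covariance.

**Proposition 1.** *Under the conditions of Theorem 1, $\operatorname{Cov}_Q(b,g)=0$ if transportability bias is absent. For discrete $U$, under Algorithm 1 with indicator functions,*
$$\operatorname{Cov}_Q(b,g)=\tau^2\sum_u w_1(u)\big(w_1(u)-w_0(u)\big),$$
*where $\tau^2$ is the expected variance of the distribution $G$ used for $m$. This holds regardless of confounding and type 1 selection.*

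For binary $U$ with $p_r=w_r(1)$, the covariance equals $\tau^2(p_1-p_0)(2p_1-1)$. When $\tau^2>0$, it therefore detects transportability bias unless $p_1=1/2$.

### 4.4 Adding Type 2 Selection Bias

For type 2 selection, [1] evaluates its signals at several tables of constants $P(S=1\mid Y=y,A=a)$ and finds them nonzero in general. We allow any such table, acting on top of the other three mechanisms.

**Assumption 3.** The outcome is binary. In place of weak ignorability, $Y^a\perp A\mid X,U,R=0$ and
$$P(S=1\mid X,U=u,A=a,Y=y,R=0)=\sigma(u)\,r_{ya},$$
where $\sigma(u)\in(0,1]$ may depend on $X$ and the $r_{ya}\in(0,1]$ are unknown constants. Also, $\mathbb E\,m_a(u)\in(0,1)$ does not depend on $u$, as is true under Algorithm 1.

Type 2 selection bias is present in the treated arm if $r_{11}\ne r_{01}$. The sizes $M_R,M_A,M_S$ now refer to the cohort before the filter $r$ is applied.

**Theorem 2.** *Suppose that Assumption 1, as modified by Assumption 3, and Assumption 2 hold. Then*
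$$\rho_Y:=\operatorname{logit}P(Y=1\mid S=1,A=1,R=0)-\operatorname{logit}\mathbb E[g]=\log\frac{r_{11}}{r_{01}} .$$
*Moreover, the explicit rescaling (4) turns the observed cell probabilities into those of a study to which Theorem 1 applies. This study has the same $M_R,M_A,M_S$ and the same first three mechanisms. Hence these sizes, and all sixteen combinations of the four mechanisms, are identified.*

### 4.5 Estimators with Finite-Sample Guarantees

We return to the setting of Theorem 1. Let $X_1,\dots,X_n$ be independent draws from $Q$, that is, held-out treated patients. Let $\hat\eta_S,\hat\eta_A\in[0,1]$ and $\hat b\in[-1,1]$ be fitted on separate data, with
$$\mathbb E_Q\big[\,|\hat\eta_S-\eta_S|+|\hat\eta_A-\eta_A|+|\hat b-b|\,\big]\le e .$$

Define $\hat\rho_S$, $\hat\rho_A$ and $\hat D(\cdot)$ by substituting the fitted functions and taking sample means. For a tuning parameter $\lambda>0$, choose $t_1,t_2$ so that $\hat H_{t_1}$ and $\hat K_{t_2}$ both have sample mean $\lambda$. Define $\hat M_R,\hat M_A,\hat M_S$ by inserting $\hat D(1)$, $\hat D(\hat H_{t_1})$ and $\hat D(\hat K_{t_2})$ into Theorem 1(a).

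The scarcity of patients near the ceiling is measured by
$$\omega(x)=\sup\Big\{\delta\in[0,1]:\min\big(\mathbb E_Q[H_{(1-\delta)\bar\sigma}],\ \mathbb E_Q[K_{(1-\delta)\bar\sigma\bar\pi}]\big)\le x\Big\}.$$
By Lemma 3(c), $\omega(x)\to0$ as $x\to0$.

**Theorem 3.** *For $\beta\in(0,1)$, let*
$$\Delta=2e+\frac2n+\sqrt{\frac{\log(4(n+2)^2/\beta)}{2n}} .$$
*With probability at least $1-\beta$, both of the following hold.*

*(a) $|\hat\rho_S-\rho_S|\le3\Delta$ and $|\hat\rho_A-\rho_A|\le4\Delta$.*

*(b) If $\Delta<\lambda\le\mathbb E_Q[\eta_S\eta_A]/2$, then $t_1,t_2$ exist and*
$$|\hat M_T-M_T|\le4\Delta/\lambda+6\,\omega(2\lambda),\qquad T\in\{R,A,S\}.$$

On this event, the rule that reports confounding or selection when the estimated signal exceeds $4\Delta$ makes no false report. It also detects each of these two mechanisms whose signal exceeds $8\Delta$.

The sizes are estimated consistently when $\beta\to0$, $\lambda\to0$ and $\Delta/\lambda\to0$. Their bound is slower than that of the signals, as is usual for estimators that rely on extreme propensities [7, 8].

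## 5 Synthetic Examples and Limits of Identification

All calculations in this section are exact.

**The original signals can name the wrong mechanism.** Let $U$ be a fair coin in both populations, and let $\sigma$ be constant. Draw $\pi(0),\pi(1)$ independently, equal to $0.3$ with probability $q$ and to $0.1$ otherwise. Draw $m(0),m(1)$ independently and uniformly from $\{0.1,0.9\}$. Confounding is then the only mechanism.

The signals of [1] are $\operatorname{Cov}(|b|,V_T)$, where
$$V_S=\eta_S(1-\eta_S),\qquad V_A=\eta_A(1-\eta_A),\qquad V_Y=f(1-f).$$
Let $B$ be the event that $\pi(0)\ne\pi(1)$ and $m(0)\ne m(1)$. Then $|b|=0.2\cdot\mathbf 1_B$, so each signal has the sign of $\mathbb E[V_T\mid B]-\mathbb E[V_T]$. This difference is zero for $S$, and at least $0.21-0.17>0$ for $Y$. For $A$ it equals
$$0.07(1-q)^2-0.05q^2 .$$

At $q=\sqrt7/(\sqrt5+\sqrt7)$, the signs for $(S,A,Y)$ are $(0,0,+)$, which [1] assigns to transportability bias. For larger $q$, the confounding signal is negative. Theorem 1 gives $\rho_A>0$ and $\rho_R=\rho_S=0$ for every $q\in(0,1)$.

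**The structural conditions cannot be dropped.** Let $O=(\eta_S,\eta_A,f_0,f_1,g_0,g_1)$ collect the observable functions of both arms.

**Proposition 2.** *Remove any one of exogeneity, independence, balance and the common ceiling. Then there are two studies with binary $U$ that satisfy the remaining conditions of Assumptions 1 and 2 and have the same law of $O$, although exactly one of them has type 1 selection bias.*

**Finitely many covariances cannot suffice.** The signals of [1] are functions of finitely many expectations of continuous functions of $O$. No table of that form is valid throughout Algorithm 1.

**Theorem 4.** *For every continuous $\psi:[0,1]^6\to\mathbb R^N$, there are two instances of Algorithm 1 with the same value of $\mathbb E\psi(O)$, exactly one of which has transportability bias. Both have binary $U$, satisfy Assumptions 1 and 2, and have $\sigma,\pi,m_a\in[0.1,0.9]$.*

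The construction uses $p_1=1/2$, the case that Proposition 1 leaves open and $\rho_R$ covers.

## 6 Conclusion

In the framework of [1], the way the bias varies across profiles determines both which mechanisms are active and how much each contributes. This requires neither a binary unmeasured covariate nor any particular law for the mechanisms.

Some limitations remain. Independence and balance are inherited from [1] and are substantive. Balance excludes, for example, a confounder that pushes treatment in the same direction for every profile. Theorem 2 needs a filter $r$ that does not vary with $X$, and it is an identification result only. The sizes may be hard to estimate when $U$ has many levels, because few profiles then lie near the ceiling. We have not evaluated the method on real data.

## Appendix A: Proofs

### A.1 A Useful Lemma

**Lemma 4.** *Let $\nu$ be a probability measure. Let $h$ and $m$ take values in $[0,1]$, and suppose $\ell=\int h\,d\nu>0$. Then*
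$$\Big|\int m\,d\nu-\frac1\ell\int hm\,d\nu\Big|\le1-\ell .$$

*Proof.* Put $c=\ell^{-1}\int hm\,d\nu\in[0,1]$. The difference equals $\int(1-h)(m-c)\,d\nu$, and $|m-c|\le1$. ∎

### A.2 Proofs of the Results in Sections 4.1 and 4.2

**Proof of Lemma 1.** Independence holds by construction. Let $h=\sum_j\varphi_j\xi_j$ be one of the generated functions. The $\xi_j$ have a common law, so $\mathbb Eh(u)$ equals their common mean. This gives balance.

Let $\bar\xi$ be the essential supremum of the common law. Then $h\le\bar\xi$ almost surely. Fix $\varepsilon\in(0,\bar\xi)$ and a finite set $I$ of indices with $\sum_{j\in I}\langle\varphi_j\rangle>1-\varepsilon$. Since $\mathbb E\,G((\bar\xi-\varepsilon,1))>0$, we have
$$P(\xi_j>\bar\xi-\varepsilon\text{ for all }j\in I)=\mathbb E\big[G((\bar\xi-\varepsilon,1))^{|I|}\big]>0 .$$
On this event, $\langle h\rangle\ge(1-\varepsilon)(\bar\xi-\varepsilon)$. Hence $\operatorname{ess\,sup}\langle h\rangle=\bar\xi$, which gives the common ceiling.

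For relevance, put $c_j=\int\varphi_j\,d\nu$. These numbers are absolutely summable, sum to zero, and are not all zero. Given $G$, the variable $\int m\,d\nu=\sum_jc_j\xi_j$ has mean zero and variance $\operatorname{Var}(G)\sum_jc_j^2$. This variance has positive expectation. ∎

**Proof of Lemma 2.** By independence and balance,
$$\mathbb E[\langle\sigma\pi\rangle\mid\pi,m]=\mu_S\langle\pi\rangle,\qquad\mathbb E[\langle\sigma\pi\rangle\mid\sigma,m]=\mu_A\langle\sigma\rangle.\tag{2}$$
So $Q$ has density $\langle\sigma\pi\rangle/(\mu_S\mu_A)$. For bounded functions $Z$ of $(\pi,m)$, we have $\mathbb E_Q[Z]=\mathbb E[\langle\pi\rangle Z]/\mu_A$. For bounded functions $Z$ of $m$ alone, $\mathbb E_Q[Z]=\mathbb E[Z]$.

Averaging over $\sigma$ gives
$$\mathbb E[\langle\sigma\pi\rangle b_S\mid\pi,m]=\mu_S\langle\pi\rangle\frac{\langle\pi m\rangle}{\langle\pi\rangle}-\mu_S\langle\pi m\rangle=0 .$$
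Thus $b_S$ is $Q$-orthogonal to every bounded function of $(\pi,m)$, including $b_R$ and $b_A$. Averaging over $\pi$ gives
$$\mathbb E[\langle\pi\rangle b_A\mid m]=\mu_A\langle m\rangle-\mu_A\langle m\rangle=0 .$$
Thus $b_A$ is $Q$-orthogonal to every bounded function of $m$, including $b_R$. Expanding the square of (1) proves the lemma. The same facts give
$$\mathbb E[b_R^2]=M_R,\qquad\mathbb E\big[\langle\pi\rangle(b_R+b_A)^2\big]=\mu_A(M_R+M_A),\tag{3}$$
which we use below. ∎

**Proof of Lemma 3.** (a) Put $c=b_R+b_A$ and $\ell=\langle\sigma\pi\rangle/(\bar\sigma\langle\pi\rangle)\in(0,1]$. Lemma 4, with $d\nu=\pi\,dw_0/\langle\pi\rangle$ and $h=\sigma/\bar\sigma$, gives $|b-c|\le1-\ell$. Both $b$ and $c$ lie in $[-1,1]$, so
$$|\ell b^2-c^2|\le\ell\,|b^2-c^2|+(1-\ell)c^2\le3(1-\ell).$$

Let $\kappa=\mathbb E[W\langle\sigma\rangle]/(\bar\sigma\,\mathbb EW)$, which lies in $[1-\delta,1]$. The weight $W$ is a function of $\sigma$ and is independent of $(\pi,m)$. By (2) and (3),
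$$\mathbb E[W\langle\pi\rangle]=\mu_A\,\mathbb EW,\qquad \mathbb E[W\langle\pi\rangle\ell]=\kappa\mu_A\,\mathbb EW,$$
$$\mathbb E[W\langle\pi\rangle\ell b^2]=\kappa D(W)\,\mu_A\,\mathbb EW,\qquad\mathbb E[W\langle\pi\rangle c^2]=(M_R+M_A)\,\mu_A\,\mathbb EW.$$
Multiply the pointwise inequality by $W\langle\pi\rangle$, take expectations, and divide by $\mu_A\mathbb EW$. This yields
$$|\kappa D(W)-M_R-M_A|\le3(1-\kappa).$$
Since $0\le D(W)\le1$, it follows that $|D(W)-M_R-M_A|\le4(1-\kappa)\le4\delta$.

(b) Apply Lemma 4 with $\nu=w_0$ and $h=\sigma\pi/(\bar\sigma\bar\pi)$. Where $W>0$, it gives $|b-b_R|\le\delta$, and so $|b^2-b_R^2|\le2\delta$. Also, $b_R$ is independent of $W\langle\sigma\pi\rangle$. Therefore $\mathbb E_Q[Wb_R^2]/\mathbb E_Q[W]=\mathbb E[b_R^2]=M_R$, and (b) follows.

(c) The case $\delta=1$ follows from positivity, so let $\delta<1$. The events $\{\langle\sigma\rangle>(1-\delta)\bar\sigma\}$ and $\{\bar\pi-\langle\pi\rangle<\delta(1-\delta)\bar\pi\}$ are independent, and each has positive probability. On their intersection,
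$$\bar\pi-\eta_A=\frac{\langle\sigma(\bar\pi-\pi)\rangle}{\langle\sigma\rangle}\le\frac{\bar\sigma(\bar\pi-\langle\pi\rangle)}{\langle\sigma\rangle}<\delta\bar\pi .$$
The density of $Q$ is positive, so the event also has positive $Q$-probability. The last claim follows because $\langle\sigma\pi\rangle\le\bar\sigma\bar\pi$. ∎

### A.3 Proofs of the Results in Section 4.3

**Proof of Theorem 1.** (a) By Lemma 3(c), $H_t$ and $K_t$ have positive mean for all thresholds below their respective ceilings. Parts (a) and (b) of that lemma give $D_1=M_R+M_A$ and $D_2=M_R$. Lemma 2 gives $D_0=M_R+M_A+M_S$.

(b) If $w_0=w_1$, then $b_R=0$, so $\rho_R=M_R=0$.

Suppose type 1 selection is absent. Then $b$ is a function of $(\pi,m)$, and the density of $Q$ factorizes as $(\eta_S/\mu_S)(\langle\pi\rangle/\mu_A)$. So $\eta_S$ and $b$ are independent under $Q$, and $\rho_S=0$.

Suppose confounding is absent. Then $\eta_A=\langle\pi\rangle$, the pair $(\eta_S,b)$ is a function of $(\sigma,m)$, and the density factorizes in the same way. So $J_{t'}$ is independent of $(H_t,b)$ under $Q$. Both products in the definition of $\rho_A$ then equal $\mathbb E_Q[H_tb^2]\,\mathbb E_Q[H_t]\,\mathbb E_Q[J_{t'}]$, and $\rho_A=0$.

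For the lower bounds, Lemma 3(c) shows that $\mathbb E_Q[H]$ and $\mathbb E_Q[HJ]$ are positive. By Definition 1,
$$\rho_S\ge\mathbb E_Q[H]\big(D_0-D(H)\big),\qquad\rho_A\ge\mathbb E_Q[H]\,\mathbb E_Q[HJ]\big(D(H)-D(HJ)\big).$$
Lemma 3(a) gives $|D(H)-M_R-M_A|\le4\delta$. The weight $HJ$ vanishes unless $\eta_S\eta_A\ge(1-\delta)^2\bar\sigma\bar\pi$, and $1-(1-\delta)^2\le2\delta$. So Lemma 3(b) gives $|D(HJ)-M_R|\le4\delta$. Both bounds follow.

(c) By (a) and (b), $M_T>0$ implies $\rho_T>0$. It remains to show that a mechanism that is present has $M_T>0$. Each component can be written as $b_T=\int m\,d\nu_T$, where
$$\nu_R=w_1-w_0,\qquad d\nu_A=\Big(1-\frac{\pi}{\langle\pi\rangle}\Big)dw_0,\qquad d\nu_S=\Big(\frac{\pi}{\langle\pi\rangle}-\frac{\sigma\pi}{\langle\sigma\pi\rangle}\Big)dw_0 .$$
These signed measures have total mass zero and are determined by $(\sigma,\pi)$. The measure $\nu_A$ is nonzero exactly when $\pi$ is not almost everywhere constant. Since $\pi>0$, the measure $\nu_S$ is nonzero exactly when $\sigma$ is not almost everywhere constant.

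Hence, if mechanism $T$ is present, $\nu_T\ne0$ with positive probability. On that event, independence and relevance give $\mathbb E[b_T^2\mid\sigma,\pi]>0$. The density of $Q$ is positive, so $M_T>0$. ∎

**Proof of Proposition 1.** The function $g$ depends only on $m$. By the proof of Lemma 2, $b_A$ and $b_S$ are $Q$-orthogonal to functions of $m$, and $Q$ preserves the law of $m$. So $\operatorname{Cov}_Q(b,g)=\operatorname{Cov}(b_R,g)$, which vanishes if $w_0=w_1$.

In the discrete model, $\operatorname{Cov}(m(u),m(v))=c+\tau^2\mathbf 1\{u=v\}$, where $c$ is the variance of the mean of $G$. The coefficients of $b_R=\sum_u(w_1(u)-w_0(u))m(u)$ sum to zero. The term $c$ therefore cancels, leaving the stated formula. ∎

### A.4 Proof of the Result in Section 4.4

**Proof of Theorem 2.** Write
$$\pi_1=\pi,\qquad\pi_0=1-\pi,\qquad\mu_1=\mu_A,\qquad\mu_0=1-\mu_A,\qquad m_{1a}=m_a,\qquad m_{0a}=1-m_a .$$
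The observed cell probabilities are
$$n_{ya}=P(S=1,A=a,Y=y\mid X,R=0)=r_{ya}\langle\sigma\pi_am_{ya}\rangle .$$
The constants $\gamma_{ya}=\mathbb E\,m_{ya}(u)$ are observable, since $\gamma_{1a}=\mathbb E[g_a]$ and $\gamma_{0a}=1-\gamma_{1a}$. By independence and balance,
$$c_{ya}:=\frac{\mathbb E[n_{ya}]}{\gamma_{ya}}=r_{ya}\,\mu_S\,\mu_a .$$
Hence $\rho_Y=\log(c_{11}/c_{01})=\log(r_{11}/r_{01})$.

Dividing $n_{ya}$ by $c_{ya}$ removes $r$, but leaves the unknown factors $\mu_a$. We recover them from the ceiling. For $\theta\in(0,1)$, put $\theta_1=\theta$ and $\theta_0=1-\theta$, and define the observable quantity
$$\Lambda(\theta)=\operatorname{ess\,sup}\sum_{y,a}\theta_a\frac{n_{ya}}{c_{ya}}=\frac{\operatorname{ess\,sup}\langle\sigma h_\theta\rangle}{\mu_S},$$
where
$$h_\theta=\sum_a\frac{\theta_a\pi_a}{\mu_a}=1+\frac{(\theta-\mu_A)(\pi-\mu_A)}{\mu_A(1-\mu_A)} .$$
We have $0\le h_\theta\le C$ with $C=1/\min(\mu_0,\mu_1)$. Therefore
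$$\bar\sigma\langle h_\theta\rangle-C(\bar\sigma-\langle\sigma\rangle)\le\langle\sigma h_\theta\rangle\le\bar\sigma\langle h_\theta\rangle .$$
Since $\sigma$ and $h_\theta$ are independent, it follows that $\Lambda(\theta)=(\bar\sigma/\mu_S)\operatorname{ess\,sup}\langle h_\theta\rangle$.

Now $\mathbb E\langle h_\theta\rangle=1$. So $\Lambda(\theta)\ge\bar\sigma/\mu_S$, with equality exactly when $\langle h_\theta\rangle$ is almost surely constant. This happens exactly when $\theta=\mu_A$ or $\langle\pi\rangle$ is almost surely constant.

Take any minimizer $\theta$ of $\Lambda$, and set
$$\tilde n_{ya}=\frac{\theta_a\,n_{ya}}{c_{ya}\,\Lambda(\theta)}=\Big\langle\frac{\sigma}{\bar\sigma}\cdot\frac{\theta_a\pi_a}{\mu_a}\cdot m_{ya}\Big\rangle .\tag{4}$$
There are two cases.

- If $\langle\pi\rangle$ is not almost surely constant, then $\theta=\mu_A$. The $\tilde n_{ya}$ are the cell probabilities of the study with mechanisms $(\sigma/\bar\sigma,\pi,m_0,m_1)$ and no filter.
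- If $\langle\pi\rangle$ is almost surely constant, the common ceiling forces $\pi=\bar\pi=\mu_A$ almost everywhere. The $\tilde n_{ya}$ are the cell probabilities of the study with mechanisms $(\sigma/\bar\sigma,\theta,m_0,m_1)$ and no filter.

In both cases $\sigma$ and $\pi$ have only been multiplied by constants. This leaves the components (1), the law $Q$ of the unfiltered cohort, and the presence of each of the first three mechanisms unchanged. The new study satisfies Assumptions 1 and 2, so Theorem 1 applies. ∎

### A.5 Proof of the Result in Section 4.5

**Proof of Theorem 3.** Condition on the fitted functions. Consider the class of functions $Z=W$ and $Z=Wb^2$, with $W\in\{1,H_t,K_t,H_tJ_{t'}\}$ and $t,t'\in[0,1]$. Each $Z$ and its fitted version $\hat Z$ take values in $[0,1]$ and are 1-Lipschitz in each threshold. Also,
$$|\hat Z-Z|\le|\hat\eta_S-\eta_S|+|\hat\eta_A-\eta_A|+2|\hat b-b|,$$
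so $\mathbb E_Q|\hat Z-Z|\le2e$.

Restricting the thresholds to multiples of $1/n$ leaves at most $2(n+2)^2$ functions. Every $\hat Z$ is uniformly within $1/n$ of one of them. By Hoeffding's inequality and a union bound, with probability at least $1-\beta$,
$$\Big|\frac1n\sum_{i=1}^n\hat Z(X_i)-\mathbb E_Q[Z]\Big|\le\Delta\quad\text{for every }Z\text{ in the class}.\tag{5}$$
We work on this event.

(a) A product of two such means has error at most $2\Delta$. So the expressions inside the two suprema of Definition 1 have errors at most $3\Delta$ and $4\Delta$, uniformly in the thresholds.

(b) The sample means of $\hat H_t$ and $\hat K_t$ are continuous in $t$. They vanish at $t=1$ and are at least $2\lambda-\Delta>\lambda$ at $t=0$. Hence $t_1$ and $t_2$ exist.

Let $W$ be $H_{t_1}$ or $K_{t_2}$. By (5), $0<\mathbb E_Q[W]<2\lambda$. The threshold is therefore $(1-\delta)$ times the corresponding ceiling, for some $0<\delta\le\omega(2\lambda)$. Lemma 3 gives
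$$|D(H_{t_1})-D_1|\le4\,\omega(2\lambda),\qquad|D(K_{t_2})-D_2|\le2\,\omega(2\lambda).$$
Next, (5) and $D(W)\le1$ give
$$\lambda\,|\hat D(\hat W)-D(W)|\le\Big|\frac1n\sum_i(\hat W\hat b^2)(X_i)-\mathbb E_Q[Wb^2]\Big|+D(W)\,\big|\mathbb E_Q[W]-\lambda\big|\le2\Delta .$$
Finally, $|\hat D(1)-D_0|\le\Delta\le2\Delta/\lambda$. Each $\hat M_T$ involves at most two of the three estimates, and adding their errors proves the bound. ∎

### A.6 Proofs of the Results in Section 5

In both proofs, $U$ is binary, $w_1$ is uniform and $\pi\equiv1/2$. Unless stated otherwise, the four values $m_a(u)$ are independent and uniform on $[0.1,0.9]$, and independent of everything else.

Put $z_u=w_0(u)\sigma(u)$. Then
$$\eta_S=z_0+z_1,\qquad \eta_A=\tfrac12,\qquad f_a=\frac{z_0m_a(0)+z_1m_a(1)}{z_0+z_1},\qquad g_a=\frac{m_a(0)+m_a(1)}2 .$$
So the law of $O$ depends only on the law of the unordered pair $\{z_0,z_1\}$.

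**Proof of Proposition 2.** In each case, study I has type 1 selection bias and study II does not.

*Without the common ceiling.* In study I, $w_0$ is uniform and $\sigma$ is $(0.2,0.6)$ or $(0.6,0.2)$ with equal probability. In study II, $w_0=(1/4,3/4)$ and $\sigma\equiv0.4$. Both give the pair $\{0.1,0.3\}$.

*Without balance.* Let $w_0=(1/4,3/4)$ in both studies. In study I, $\sigma$ is $(0.9,0.9)$ or $(0.9,0.1)$ with equal probability. In study II, it is $(0.9,0.9)$ or $(0.3,0.3)$ with equal probability. Both give $\{0.225,0.675\}$ or $\{0.075,0.225\}$ with equal probability.

*Without independence.* In study I, $w_0$ is uniform and $\sigma(0),\sigma(1)$ are independent and uniform on $\{0.2,0.6\}$. In study II, $w_0=(1/4,3/4)$ and $\sigma$ is constant in $u$, equal to $0.2,0.4,0.6$ with probabilities $1/4,1/2,1/4$. When $\sigma\ne0.4$ in study II, replace each $m_a$ by the constant $(m_a(0)+m_a(1))/2$.

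The two studies have the same law of $\eta_S$. When $\eta_S=0.4$, both give the pair $\{0.1,0.3\}$. Otherwise both give $f_a=g_a$, with the same law of $(g_0,g_1)$.

*Without exogeneity.* Let $v=P(U=1\mid X,R=0)$ vary across profiles, independently of the mechanisms, and let $\langle\cdot\rangle$ use the profile's own law of $U$. We use a standard beta–Dirichlet identity.

In study I, $v\sim\mathrm{Beta}(2,2)$ and $\sigma(0),\sigma(1)$ are independent and uniform on $(0,1)$. On the triangle $z_0,z_1>0$, $z_0+z_1<1$, the density of $(z_0,z_1)$ is
$$\int_{z_1}^{1-z_0}\frac{6v(1-v)}{v(1-v)}\,dv=6(1-z_0-z_1).$$
In study II, $v$ is uniform and $\sigma\equiv s$ with $s\sim\mathrm{Beta}(2,2)$. The map $(s,v)\mapsto(s(1-v),sv)$ has Jacobian $s$. So the density is $6s(1-s)/s=6(1-z_0-z_1)$, as in study I. ∎

**Proof of Theorem 4.** Let $I=(0.1,0.9)$. For $s_0,s_1\in I$, let $\Psi(s_0,s_1)$ be the expectation of $\psi(O)$ given $(z_0,z_1)=(s_0/2,s_1/2)$. The function $\Psi$ is symmetric, and it is continuous by dominated convergence.

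Let $\mathcal C\subset\mathbb R^N$ be the convex hull of the vectors $\int\Psi\,d(G\otimes G)$, where $G$ ranges over finitely supported distributions on $I$. Every point of $\mathcal C$ equals $\mathbb E\psi(O)$ for an instance of Algorithm 1 in which $w_0=w_1$ is uniform and $\sigma$ takes finitely many values in $I^2$.

Let $G$ be uniform on $\{s_0,s_1\}$. Then
$$\Psi(s_0,s_1)=2\int\Psi\,d(G\otimes G)-\tfrac12\Psi(s_0,s_0)-\tfrac12\Psi(s_1,s_1).$$
The coefficients sum to one, so every value of $\Psi$ lies in the affine hull of $\mathcal C$.

Choose a point $c$ in the relative interior of $\mathcal C$, and a finitely supported law of $\sigma$ that realizes it as above. Keep this law, but change $w_0$ to $((1+\varepsilon)/2,(1-\varepsilon)/2)$ with $\varepsilon>0$. The new study has transportability bias. For small $\varepsilon$, its value of $\mathbb E\psi(O)$ is
$$c_\varepsilon=\mathbb E\,\Psi\big((1+\varepsilon)\sigma(0),\,(1-\varepsilon)\sigma(1)\big),$$
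and all the arguments lie in $I$.

Thus $c_\varepsilon$ lies in the affine hull of $\mathcal C$ and tends to $c$ as $\varepsilon\to0$. Since $c$ is in the relative interior, $c_\varepsilon\in\mathcal C$ for small $\varepsilon>0$. So $c_\varepsilon$ is also the value of $\mathbb E\psi(O)$ in a study without transportability bias. ∎

## Appendix B: Related Work

**Diagnosing bias mechanisms.** The problem, the taxonomy, the model of independently drawn mechanisms, and the idea of correlating the bias function with nuisance functions are all due to [1]. Theorem 1 covers the studies in their main theorem, with different signals. It adds arbitrary laws, arbitrary $U$, simultaneous mechanisms, and their sizes.

**Dependence between mechanisms.** Karlsson and Krijthe [2, 3] show that hidden confounding makes observed mechanisms dependent across environments, and they use this to falsify unconfoundedness. The zero entries for $\rho_A$ and $\rho_S$ in Table 1 rest on the same principle. Nanavati et al. [4] separate confounding from selection by the set of variables whose mechanisms shift together. Their signature theorem treats one latent confounder or one selection variable, for generic parameters of an analytic family. Janzing and Schölkopf [12] estimate the strength of confounding in linear models under a symmetry assumption. Jeong and Rothenhäusler [13] model sampling bias and confounding as symmetric random perturbations.

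**Identification at infinity.** Removing selection bias by passing to units whose selection probability tends to one goes back to Chamberlain [5] and Heckman [6]. Our threshold estimators are in the spirit of Andrews and Schafgans [7]. D'Haultfœuille and Maurel [9] instead take a limit in the outcome. In our setting the propensities need not approach one. The required limit property follows from the generative model, and it is applied twice to isolate three components.

**Decomposing bias against an experiment.** Heckman et al. [10] use experimental data to study selection bias as a function of the propensity score. Additive decompositions such as (1) are standard; see Imai et al. [11]. The additions here are that the three unobserved terms are orthogonal under $Q$, and that their mean squares can be recovered from the observed distribution.
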